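# The Possible Rates of Learning from Hard Labels with Additional Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard label can be accompanied by further information about the label distribution, such as a ranking of the other classes, a rounded confidence, or a flag. Over a hypothesis class of dimension $d$, hard labels alone give excess risk $\sqrt{d/n}$, whereas revealing the Bayes class gives $d/n$. We study what lies between these rates. For arbitrary supervision, whose law may vary with the instance in an unknown way, we show that a quantity defined by a single observation determines the minimax risk up to a logarithm. We then analyze polyhedral supervision, which includes every rule based on finitely many linear comparisons of class probabilities. Such supervision either leaves the rate at $\sqrt{d/n}$ or improves its exponent to at least $3/5$. Linear programs decide which case holds, and $3/5$ is sharp. For two classes, we list all possible rates up to constant factors. For learners that must output a member of the hypothesis class, the optimal exponent is always one of $1/2,3/4,7/8,\dots$, or $1$. With two classes, training on suitable soft labels attains this exponent, but can be polynomially worse than the best unrestricted learner.

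## 1 Introduction

When instances are scarce, one can try to learn more from each of them. Sugiyama and Uchida [1] attach *additional supervision* to every hard label, for example the most probable of the remaining classes. They mix the two into a soft label and minimize the empirical risk. Their analysis measures a soft label by its KL divergence from the true label distribution, and their bound approaches the optimal risk only if this divergence vanishes. It therefore leaves open whether a given kind of supervision permits faster learning than hard labels do. We take up their two questions in minimax form.

**RQ1: Which kinds of additional supervision improve the learning rate?** An answer should be a criterion that can be checked from a description of the annotator, without a margin assumption.

**RQ2: Which rates can occur, and do soft labels attain them?** Work on privileged information postulates a rate $n^{-\alpha}$ with $\alpha\in[1/2,1]$ [2]. We ask what determines $\alpha$ and which values it can take.

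**Answer for RQ1.** Theorem 4.1 reduces the minimax risk of any supervision to an optimization over the laws of one observation. For polyhedral supervision, we define an integer, the *depth*, by a sequence of linear programs. At depth one, the supervision does not improve the rate. At every larger depth, the exponent is at least $3/5$, whatever the number of classes (Theorem 4.3).

**Answer for RQ2.** For two classes, the exponents of polyhedral supervision are exactly
$$\frac{1-2^{-b}}{1+2^{-a}-2^{-b}},\qquad a\le b,\quad a,b\in\{1,2,\dots,\infty\}.$$
We also determine the logarithmic factor in every case (Theorem 4.4). The best exponent attainable by empirical risk minimization with soft labels is $1-2^{-a}$ (Theorem 4.6). Soft labels thus reach the optimal exponent if and only if $a=b$.

## 2 Related Work

### 2.1 Soft Labels and Privileged Information

The idea that information available only during training can turn a rate $n^{-1/2}$ into $n^{-1}$ is central to learning with privileged information [2, 3]. Collins et al. [4] elicit soft labels from individual annotators, and Sucholutsky et al. [5] compare supervision signals for representation learning. Zhao and Zhu [6] obtain minimax rates for three particular signals on a finite input space. Wang et al. [7] give conditions for learnability from indirect signals. Our subject is the optimal rate for an arbitrary signal that accompanies the hard label.

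### 2.2 Minimax Rates under Noisy Feedback

Margin conditions give rates between $n^{-1/2}$ and $n^{-1}$ [8, 9]. Massart and Nédélec [8] show that bounded noise can force a logarithmic factor.

The closest model to ours is that of Wu, Grama and Szpankowski [10]. There, each true label has a convex set of possible feedback laws, and online mistakes are controlled by the Hellinger gap between these sets. In our problem the sets typically touch, and mistakes become cheap where they touch. The rates are determined by the geometry of this contact.

Our classification is analogous to that of finite partial monitoring games [11]. Lattimore [12] finds unusual exponents in variants of those games.

### 2.3 Sources of the Proof Techniques

Hellinger moduli were developed by Donoho and Liu [13]. Our general upper bound combines leave-one-out prediction [14], the accounting of information gain [15, 16], and minimax duality as in [17]. Chaining of mutual information appears in [18]. The depth is a form of facial reduction, for which dyadic error-bound exponents were found by Sturm [19]. Estimation by pairwise tests follows Le Cam and Birgé [20].

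## 3 Formulation

There are $K\ge2$ classes. An observation at an instance $x\in\mathcal X$ is $Z=(Y,A)\in\mathcal Z=[K]\times\mathcal A$, where $Y$ is the hard label and $A$ is the additional supervision. We take $\mathcal X$ and $\mathcal A$ countable to avoid questions of measurability. If a law $P$ on $\mathcal Z$ has label marginal $p$, the regret of predicting $l$ is
$$r_l(P)=\max_y p(y)-p(l).$$

A **supervision model** $\mathcal P=(\mathcal P_1,\dots,\mathcal P_K)$ consists of nonempty sets of laws on $\mathcal Z$ with $r_k=0$ on $\mathcal P_k$. The set $\mathcal P_k$ lists the laws that are possible where the Bayes class is $k$.

A distribution of $(X,Z)$ is *admissible* for $\mathcal F\subseteq[K]^{\mathcal X}$ if some $f_*\in\mathcal F$ satisfies $P_x\in\mathcal P_{f_*(x)}$ for every $x$, where $P_x$ is the law of $Z$ given $X=x$. The marginal of $X$ and the map $x\mapsto P_x$ are otherwise arbitrary. A possibly randomized learner knows $\mathcal P$ and $\mathcal F$, receives $n$ i.i.d. copies of $(X,Z)$, and outputs $\hat f:\mathcal X\to[K]$. The minimax excess classification risk is
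$$R(n,d)=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{\text{admissible}}\mathbb E\,r_{\hat f(X)}(P_X).$$
Here $\mathcal F$ ranges over classes of Natarajan dimension at most $d$, on any countable domain. For $K=2$ this is the VC dimension. We write $R^\circ(n,d)$ for the same quantity restricted to *proper* learners, which output $\hat f\in\mathcal F$.

Replacing each $\mathcal P_k$ by its closed convex hull changes neither risk (Appendix A.1). We therefore assume that the sets are closed and convex. Every $r_l$ is affine on each $\mathcal P_k$.

The model is **polyhedral** if $\mathcal A$ is finite and every $\mathcal P_k$ is a polytope. This holds whenever finitely many linear inequalities divide the possible label distributions into cells, and the law of $A$ depends only on $Y$ and the cell. Indeed, the law of $(Y,A)$ is linear in $p$ on each cell. Rankings, rounded probabilities and noisy versions of these are all covered. So is any finite collection of such annotators, assigned to instances in an unknown way.

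Throughout, $n\ge d\ge K^2$ and
$$t=d/n,\qquad \bar t=t\log(e/t),\qquad \beta_s=1-2^{-s},\qquad\beta_\infty=1.$$
Constants in $\lesssim$ and $\asymp$ may depend on $\mathcal P$, but not on $n$, $d$ or $\mathcal F$. We write $P\psi=\mathbb E_P\psi(Z)$ and $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Recall that $\mathrm{TV}^2\le H^2\le D_{\mathrm{KL}}\le\chi^2$.

## 4 Theoretical Analysis

### 4.1 When Additional Supervision Improves the Rate

Suppose that, at some instance, the Bayes class is $k$ with probability $q_k$, and that the observation then has law $P_k\in\mathcal P_k$. With $\mathbf P=(P_k)_k$, define
$$\rho(q,\mathbf P)=\min_l\sum_kq_k\,r_l(P_k),\qquad D(q,\mathbf P)=\max_{j\ne k}\ \min(q_j,q_k)\,H^2(P_j,P_k).$$
The first quantity is the unavoidable regret. The second measures how much one observation reveals about the Bayes class. Let
$$\omega(u)=\sup\{\alpha\,\rho(q,\mathbf P):\ \alpha\in[0,1],\ \alpha\,D(q,\mathbf P)\le u\}.$$
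This function determines the minimax risk. The proof is given in Appendix A.2.

**Theorem 4.1.** *For every supervision model,*
$$c\,\omega(t)\le R(n,d)\le C\,\omega(\bar t)\le C\log(e/t)\,\omega(t),$$
*where $c,C>0$ depend only on $K$.*

We now evaluate $\omega$ for polyhedral models. Fix $J\subseteq[K]$ with $|J|\ge2$, and let $\mathcal C=\prod_{j\in J}\mathcal P_j$. Starting from $S_{-1}=\emptyset$, define for $s\ge0$
$$\mathcal C_s=\{\mathbf P\in\mathcal C:\ P_j(z)=P_k(z)\text{ for all }j,k\in J\text{ and }z\notin S_{s-1}\},$$
$$S_s=\{z:\ P_j(z)>0\text{ for some }\mathbf P\in\mathcal C_s\text{ and }j\in J\}.$$
Thus $S_0$ consists of the observations that can occur when the classes in $J$ are indistinguishable. Small differences on $S_0$ are hard to detect. Allowing them makes the observations in $S_1$ possible, which can hide still smaller differences, and so on.

Both sequences increase, and $S_s$ can grow at most $|\mathcal Z|$ times. Each step is computed by linear programming. The **depth** of a nonnegative affine function $g$ on $\mathcal C$ is the least $s$ for which $g$ is positive somewhere on $\mathcal C_s$. It is $\infty$ if there is no such $s$. The next lemma is proved in Appendix A.3.

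**Lemma 4.2.** *Let $g\ge0$ be affine on $\mathcal C$. Constants may depend on $g$.*

1. *If $g$ has depth at least $s\le\infty$, then $g(\mathbf P)\lesssim\big(\max_{j,k\in J}H^2(P_j,P_k)\big)^{\beta_s}$ on $\mathcal C$.*
2. *Let $s<\infty$ and $\mathcal C_s\neq\emptyset$. For each $h\in(0,1]$ there is $\mathbf P\in\mathcal C$, not depending on $g$, with $\chi^2(P_j\|P_k)\lesssim h$ for all $j,k\in J$, and with $g(\mathbf P)\gtrsim h^{\beta_s}$ whenever $g$ has depth at most $s$.*

The **depth of the model**, denoted by $\ell$, is the least $s$ such that, for some $J$, the laws of some tuple in $\mathcal C_s$ have no most probable class in common. Again, $\ell=\infty$ if there is no such $s$. Since the laws of a tuple in $\mathcal C_0$ coincide, $\ell\ge1$. Appendix A.4 proves the following result.

**Theorem 4.3 (gap theorem).** *Let $\mathcal P$ be polyhedral with depth $\ell$.*

1. *If $\ell=1$, then $R(n,d)\asymp t^{1/2}$.*
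2. *If $\ell\ge2$, then $R(n,d)\lesssim\bar t^{\,2\beta_\ell/(1+2\beta_\ell)}\le\bar t^{\,3/5}$.*

*If $\ell<\infty$, then also $R(n,d)\gtrsim t^{\beta_\ell}$. Unless $R$ is identically zero, there is a rational $\beta\in\{1/2\}\cup[3/5,1]$ with $t^\beta\lesssim R(n,d)\lesssim\bar t^{\,\beta}$.*

Two rounds of the construction therefore decide whether a supervision beats the worst-case rate of hard labels. The next section shows that both bounds in terms of $\ell$ are attained.

### 4.2 Classification of the Rates and the Role of Soft Labels

Let $K=2$, and write $r(P)=|p(1)-p(2)|$. Assume that $r$ is positive somewhere on each of $\mathcal P_1$ and $\mathcal P_2$, since otherwise a constant classifier has zero excess risk. Let $a\le b$ be the depths of $\mathbf P\mapsto r(P_1)$ and $\mathbf P\mapsto r(P_2)$, in increasing order.

Let $U_k$ be the union of the supports of the laws in $\mathcal P_k$. We say that the model has *masking* if, for some $j\neq k$, a law $P\in\mathcal P_j$ with $r(P)>0$ is supported in $U_k$.

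**Theorem 4.4 (all rates for two classes).** *For every such polyhedral model, the minimax risk has the following order.*

| Depths | Order of $R(n,d)$ |
|---|---|
| $a=b<\infty$ | $t^{\beta_a}$ |
| $a<b\le\infty$ | $\bar t^{\,\beta_b/(1+\beta_b-\beta_a)}$ |
| $a=b=\infty$, with masking | $\bar t$ |
| $a=b=\infty$, without masking | $t$ |

*Every case occurs, with every pair $1\le a\le b\le\infty$.*

The rates are proved in Appendix B.3, and the examples are constructed in Appendix C.2. The pair $(a,b)=(1,2)$ gives $\bar t^{\,3/5}$. Hence Theorem 4.3 is sharp, including its logarithm.

We return to general $K$ and construct training targets. For $J=\{j,k\}$, consider the function $r_k(P_j)+r_j(P_k)$. Let $\ell^\circ\ge1$ be its smallest depth over all pairs, and put $\beta^\circ=\beta_{\ell^\circ}$. For two classes, $\ell^\circ=a$. The duals of the linear programs supply the following scores (Appendix B.1).

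**Lemma 4.5.** *Let $\mathcal P$ be polyhedral. For each $h\in(0,1]$ there are functions $\psi_{jk}=-\psi_{kj}$ on $\mathcal Z$ such that, for all $j,k$ and all $P\in\mathcal P_j$,*
$$\|\psi_{jk}\|_\infty\lesssim h^{1-\beta^\circ},\qquad P\psi_{jk}\ge h^{1-\beta^\circ}r_k(P),\qquad P\psi_{jk}^2\lesssim h+P\psi_{jk}.$$

Take $h=\bar t$ and define
$$T(f,g)=\frac1n\sum_{i=1}^n\psi_{f(X_i)\,g(X_i)}(Z_i),\qquad \hat f\in\arg\max_{f\in\mathcal F}\min_{g\in\mathcal F}T(f,g).\tag{1}$$

**Theorem 4.6 (proper learning).** *For every polyhedral model, the learner (1) shows that $R^\circ(n,d)\lesssim\bar t^{\,\beta^\circ}$. If $\ell^\circ<\infty$, then $R^\circ(n,d)\gtrsim t^{\beta^\circ}$.*

The proof is given in Appendix B.4.

For $K=2$, the learner (1) maximizes $\sum_i\psi_{12}(Z_i)\mathbb 1[f(X_i)=1]$. This is empirical minimization of the zero-one loss with the soft label that gives class 1 probability $1/2+c\,\psi_{12}(Z_i)$, for a small constant $c$. It has the affine form of [1], with a mixing coefficient that depends on $Z_i$ and $n$. The construction uses several scales: on $S_s$, the soft label is within $O(\bar t^{\,2^{-s-1}})$ of uniform.

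The lower bound applies to every way of constructing soft labels, provided that the trained classifier belongs to $\mathcal F$. If $a<b$, the exponent in Theorem 4.4 exceeds $\beta_a$, because $(\beta_b-\beta_a)(1-\beta_a)>0$. All such methods are then polynomially suboptimal.

## 5 Examples

### 5.1 Supervision Based on Rankings

Suppose that the label distribution at each instance has distinct entries, all at least $\tau\in[0,1/K)$, and is otherwise unrestricted. Call finite-valued supervision *ordinal* if the law of $A$ depends only on $Y$ and the ranking of these entries. Appendix C.1 proves that no intermediate exponent arises here.

**Corollary 5.1.** *For ordinal supervision, $t\lesssim R(n,d)\lesssim\bar t$ if the polytopes $\mathcal P_k$ are pairwise disjoint. Otherwise $R(n,d)\asymp\sqrt t$.*

For $K\ge3$ and $\tau>0$, the two designs of [1] fall on different sides.

- **The most probable non-hard-labeled class.** Under $\mathcal P_j$, the pair $\{Y,A\}$ always contains $j$. Under any other $\mathcal P_k$, it omits $j$ with probability at least $\tau$. The polytopes are disjoint.
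- **The unordered set of the two most probable non-hard-labeled classes.** Exchanging two tied leading classes never changes $A$. The polytopes intersect.

These are worst-case statements, so they do not conflict with the gains that [1] observes for the second design.

### 5.2 Intermediate Rates

Suppose that there are two classes, and that each instance is either clear, with a deterministic label, or ambiguous, with a uniformly random label. The annotator flags the clear instances of class 2 and no others. Then $S_0$ is the set of unflagged observations, and $(a,b)=(1,\infty)$. The minimax risk has order $\bar t^{\,2/3}$, while every proper learner remains at $\sqrt t$.

Polyhedrality cannot be dropped from the gap theorem. For any $\beta\in[1/2,1]$, an annotator who reveals the Bayes class with probability $|p(1)-p(2)|^{1/\beta}$ gives $\omega(t)\asymp t^\beta$ (Appendix C.3).

## 6 Conclusion

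The worst-case value of additional supervision is determined by how the sets of possible observation laws touch. For polyhedral supervision, this leads to a finite test for improvement, a gap between the exponents $1/2$ and $3/5$, and a complete list of rates for two classes. It also identifies when binary soft-label training has the optimal exponent. Describing all exponents above $3/5$ for three or more classes remains open.

## A Proofs for Section 4.1

### A.1 Preparation

We use the following published results.

- **(F1)** A class of Natarajan dimension at most $d$ has at most $(eK^2N/d)^d$ restrictions to $N\ge d$ points [21].
- **(F2)** A subset of $\{1,2\}^N$ of VC dimension at most $d$ has an $\varepsilon$-cover in normalized Hamming distance of size at most $e(d+1)(2e/\varepsilon)^d$ [22].
- **(F3)** For a binary class of VC dimension at most $d$, the one-inclusion predictor makes at most $d$ leave-one-out mistakes on any realizable sample [14].
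- **(F4)** Consider a family of sets with at most $M$ traces on any $2n$ points, and let $u=\log(8M/\delta)/n$. With probability at least $1-\delta$, the empirical and true probabilities of every set $E$ in the family differ by $O(\sqrt{u\Pr(E)}+u)$ [23, Theorem 5.1].
- **(F5)** Empirical risk minimization on hard labels has expected excess risk $O(\sqrt{d\log K/n})$ [24, Theorem 29.3].
- **(F6)** A bounded supremum over a semialgebraic family is semialgebraic in the parameter. A positive semialgebraic function on $(0,1]$ is asymptotic at zero to $cu^\beta$, with $c>0$ and $\beta$ rational [25].

**Passing to closed convex hulls.** Suppose that each $P_x$ is a finite mixture of laws in $\mathcal P_{f_*(x)}$. Split $x$ into $M$ equally likely copies, let the hypotheses ignore the copy index, and assign an independently drawn mixture component to each copy. This gives an admissible problem for the original model, with the same dimension.

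A learner for the split problem can be run on the mixture problem by attaching uniform indices. With probability at least $1-(n+1)^2/M$, the training and test indices are all distinct. On this event, averaging over the assignment gives the same sample law and expected regret in both problems, since regret is affine. Now let $M\to\infty$.

Finally, changing each $P_x$ by at most $\eta$ in total variation changes any learner's risk by $O(n\eta)$, so closures do not matter. Both arguments preserve properness.

### A.2 Proof of Theorem 4.1

Rescaling $\alpha$ in the definition of $\omega$ gives, for $\lambda\ge1$ and $u>0$,
$$\omega(\lambda u)\le\lambda\,\omega(u),\qquad \rho(q,\mathbf P)\le\omega(u)\big(1+D(q,\mathbf P)/u\big).\tag{2}$$
This proves the last inequality of the theorem.

**Upper bound.** Put $N=n+1$, fix $x_1,\dots,x_N$, and let $V\subseteq[K]^N$ be the restriction of $\mathcal F$. Consider the following game. Nature chooses $v\in V$ and laws $Q_i\in\mathcal P_{v_i}$, and draws $Z_i\sim Q_i$ independently. The learner predicts a class $l_i$ from $(Z_j)_{j\neq i}$ for each $i$, and pays $N^{-1}\sum_i\mathbb E\,r_{l_i}(Q_i)$.

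A bound on the value of all these games bounds the minimax risk of $\mathcal F$. To see this, insert the test instance at a uniformly random position in the sample and use the optimal strategy at that position.

The learner's randomized strategies form a compact product of simplices, on which the payoff is affine and continuous. By the minimax theorem, it suffices to bound the Bayes payoff under each finitely supported prior on nature's choices.

Fix such a prior. Given $Z_{<i}$, let
$$q_k=\Pr(v_i=k\mid Z_{<i}),\qquad P_k=\mathbb E[Q_i\mid v_i=k,Z_{<i}]\in\mathcal P_k,$$
with $P_k$ arbitrary if $q_k=0$. Then $P_k$ is the conditional law of $Z_i$ given $v_i=k$ and $Z_{<i}$. The best prediction from $Z_{<i}$ has conditional regret $\rho_i=\rho(q,\mathbf P)$.

Put $\bar P=\sum_kq_kP_k$. The triangle inequality for $H$ gives
$$D_i:=D(q,\mathbf P)\le2\sum_kq_kH^2(P_k,\bar P)\le2\sum_kq_kD_{\mathrm{KL}}(P_k\|\bar P).$$
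By data processing and the chain rule for mutual information,
$$\sum_i\mathbb ED_i\le2\sum_iI(v;Z_i\mid Z_{<i})\le2\log|V|.$$
By (F1), the right side is at most $C_KN\bar t$. Applying (2) with $u=\bar t$ yields $N^{-1}\sum_i\mathbb E\rho_i\le(1+C_K)\,\omega(\bar t)$.

**Lower bound.** Fix $(\alpha,q,\mathbf P)$ with $\alpha D\le t$ and $\alpha\rho>0$. Relabel so that $q_1$ is largest, and omit indices with $q_k=0$ from the construction. For $k\ge2$, put $N_k=\lceil1/q_k\rceil\ge2$.

A *cell* is the set $\prod_{k\ge2}[N_k]$. A parameter $\theta$ in the same set labels a point $x$ by the largest $k$ with $x_k=\theta_k$, and by 1 if there is none. This labeling has two properties.

- For every $\theta$, at most a fraction $q_k$ of the cell has label $k\ge2$.
- For uniform $\theta$, each fixed point has label $k\ge1$ with probability at least $2^{-K}q_k$.

On $s$ points there are at most $(s+1)^{K-1}$ labelings. This is less than $2^s$ for $s=K^2+1$, so a cell has Natarajan dimension at most $K^2$.

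Take $m=\lfloor d/K^2\rfloor$ cells with independent uniform parameters. The resulting class has dimension at most $d$. Spread mass $\alpha'=\alpha/(8K^5)$ uniformly over the cells, and put the remaining mass on one point with fixed label 1. A point with label $k$ has observation law $P_k$.

Fix one cell and condition on the other parameters. Let $M_\theta$ be the sample law, and let $M_0$ be the sample law when this entire cell uses $P_1$. Subadditivity of $H^2$ gives
$$H^2(M_\theta,M_0)\le\frac{n\alpha'}m\sum_{k\ge2}q_kH^2(P_k,P_1)\le\frac{n\alpha'KD}{m}\le\frac1{4K^2}.$$
For a point $x$ of the cell, let $M^{(k)}$ be the average of $M_\theta$ over parameters that label $x$ by $k$. Each $M^{(k)}$ is within $1/(2K)$ of $M_0$ in total variation. Hence the measure $\min_kM^{(k)}$ has mass at least $1/2$.

Summing over samples $\sigma$, the expected regret of any learner at $x$ is at least
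$$\sum_\sigma\min_l\sum_k2^{-K}q_kM^{(k)}(\sigma)\,r_l(P_k)\ge2^{-K-1}\rho.$$
Thus $R(n,d)\ge2^{-K-1}\alpha'\rho$. Taking the supremum completes the proof. ∎

### A.3 Proof of Lemma 4.2

If an affine function $g$ vanishes on $\mathcal C_s$, linear programming duality gives multipliers $v_{jk}(z)$ such that
$$g(\mathbf P)\le\sum_{z\notin S_{s-1}}\ \sum_{j,k\in J}v_{jk}(z)\big(P_j(z)-P_k(z)\big)\qquad\text{on }\mathcal C.\tag{3}$$
If $\mathcal C_s$ is empty, (3) follows from strict separation and rescaling.

**Part 1.** Put $h=\max_{j,k}H^2(P_j,P_k)$ and $m_s(\mathbf P)=\sum_{j\in J}P_j(\mathcal Z\setminus S_{s-1})$. By the definition of $S_{s-1}$, the function $m_s$ has depth at least $s$. By (3) and Cauchy–Schwarz, every $g$ that vanishes on $\mathcal C_s$ satisfies
$$g\lesssim\sqrt{h\,m_s}.\tag{4}$$

For finite depths we use induction. The case $s=0$ states that $g$ is bounded. If $g$ has depth at least $s+1$, then (4) and the induction hypothesis for $m_s$ give $g\lesssim h^{(1+\beta_s)/2}=h^{\beta_{s+1}}$.

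For infinite depth, choose $s$ with $S_{s-1}=S_s$. Then $m_s$ itself vanishes on $\mathcal C_s$, so (4) gives $m_s\lesssim h$. A second use of (4) gives $g\lesssim h$.

**Part 2.** If $\mathcal C_0$ were empty, every $\mathcal C_i$ would be empty. We may thus choose $\mathbf P^{(i)}$ in the relative interior of $\mathcal C_i$ for $0\le i\le s$. A nonnegative affine function that is positive somewhere on $\mathcal C_i$ is positive at $\mathbf P^{(i)}$. Set
$$\mathbf P=\sum_{i=0}^sh^{\beta_i}\mathbf P^{(i)}\Big/\sum_{i=0}^sh^{\beta_i}.$$
The denominator lies in $[1,s+1]$, so the last component gives the lower bound on $g$.

All laws in $\mathbf P$ vanish outside $S_s$. Let $z\in S_i\setminus S_{i-1}$ with $i\le s$. Within each of the tuples $\mathbf P^{(0)},\dots,\mathbf P^{(i)}$, the laws agree at $z$. In the last of these, their common value is positive. Therefore
$$P_k(z)\gtrsim h^{\beta_i},\qquad|P_j(z)-P_k(z)|\lesssim h^{\beta_{i+1}}.$$
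Since $2\beta_{i+1}-\beta_i=1$, each $z$ contributes $O(h)$ to $\chi^2(P_j\|P_k)$. ∎

### A.4 Proof of Theorem 4.3

For a set $J$ and a class $l$, put $g_l(\mathbf P)=\sum_{j\in J}r_l(P_j)$. Considering relative interior points shows that
$$\ell=\min_J\max_l\operatorname{depth}(g_l).$$

Suppose that $\ell<\infty$. Take a minimizing $J$, let $q$ be uniform on $J$, and apply Lemma 4.2(2) with $h$ a small multiple of $t$. This gives $\omega(t)\gtrsim t^{\beta_\ell}$, and Theorem 4.1 gives the lower bound on $R$. Together with (F5), it proves part 1.

For the upper bound, let $D(q,\mathbf P)\le\delta$ with $0<\delta\le1$, and relabel so that $q_1$ is largest. For $\kappa\in(0,1]$, put $J=\{j:q_j\ge\kappa q_1\}$. All squared Hellinger distances within $J$ are at most $K\delta/\kappa$. By Lemma 4.2(1), some class $l$ satisfies
$$\sum_{j\in J}r_l(P_j)\lesssim(\delta/\kappa)^{\beta_\ell}.$$
If $J=\{1\}$, this holds with $l=1$.

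The hard label is part of the observation, so $r_l$ is 2-Lipschitz in total variation. For $k\notin J$, it follows that
$$q_kr_l(P_k)\le q_kr_l(P_1)+2q_kH(P_k,P_1)\le r_l(P_1)+2\sqrt{\kappa\delta}.$$
Consequently,
$$\rho\lesssim(\delta/\kappa)^{\beta_\ell}+\sqrt{\kappa\delta}.$$
Choose $\kappa=\delta^{(2\beta_\ell-1)/(2\beta_\ell+1)}$. We obtain $\rho\lesssim D^\gamma$ with $\gamma=2\beta_\ell/(1+2\beta_\ell)$, the case $D>1$ being trivial. Since $\alpha D^\gamma\le(\alpha D)^\gamma$, we have $\omega(u)\lesssim u^\gamma$. For $\ell\ge2$, we have $\beta_\ell\ge3/4$ and hence $\gamma\ge3/5$. This proves part 2.

Finally, $\omega$ is semialgebraic. By (2), it is either identically zero or positive on $(0,1]$ with $\omega(u)\gtrsim u$. In the second case, (F6) gives $\omega(u)\asymp u^\beta$ for a rational $\beta\le1$. The bounds above place $\beta$ in the stated set. ∎

## B Proofs for Section 4.2

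### B.1 Proof of Lemma 4.5

Set $\psi_{jj}=0$. Fix $J=\{j,k\}$ and a finite $s$ with $1\le s\le\ell^\circ$. Define
$$\phi_j(P)=P(\mathcal Z\setminus S_{s-1})+r_k(P)\ \text{ on }\mathcal P_j,\qquad\phi_k(P)=P(\mathcal Z\setminus S_{s-1})+r_j(P)\ \text{ on }\mathcal P_k.$$
The sum $\phi_j(P_j)+\phi_k(P_k)$ vanishes on $\mathcal C_{s-1}$. By (3), it is at most $P_jv_s-P_kv_s$ for some function $v_s$ that vanishes on $S_{s-2}$. Since $P_j$ and $P_k$ vary independently, there is a constant $\theta$ with
$$P_jv_s-\phi_j(P_j)\ \ge\ \theta\ \ge\ P_kv_s+\phi_k(P_k)\qquad\text{on }\mathcal C.$$

We may take $\theta=0$. If $S_{s-2}$ is empty, subtract $\theta$ from $v_s$. Otherwise $\mathcal C_0$ contains a pair $(P,P)$ supported in $S_{s-2}$, and evaluating at this pair forces $\theta=0$.

If $\ell^\circ<\infty$, put
$$\psi_{jk}=-\psi_{kj}=\sum_{s=1}^{\ell^\circ}h^{2^{-s}}v_s.$$
The bound on the supremum norm is immediate. For $P\in\mathcal P_j$, every $Pv_s$ is nonnegative, and the last term gives the lower bound on $P\psi_{jk}$. Moreover,
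$$P\psi_{jk}^2\lesssim\sum_{s=1}^{\ell^\circ}h^{2^{1-s}}P(\mathcal Z\setminus S_{s-2})\le h+\sum_{s=2}^{\ell^\circ}h^{2^{1-s}}Pv_{s-1}\le h+P\psi_{jk}.$$

If $\ell^\circ=\infty$, choose $s$ with $S_{s-2}=S_{s-1}$ and put $\psi_{jk}=-\psi_{kj}=v_s$. Then $Pv_s\ge r_k(P)$ and $Pv_s^2\lesssim P(\mathcal Z\setminus S_{s-1})\le Pv_s$.

In both cases, the argument for $\psi_{kj}$ on $\mathcal P_k$ is symmetric. ∎

### B.2 Preparation for the Proof of Theorem 4.4

The logarithmic factors come from the following construction.

**Lemma B.1.** *Let $K=2$, $j\ne k$, $P\in\mathcal P_j$ and $Q\in\mathcal P_k$. Let $w$ be a prime exceeding an absolute constant. If $\chi^2(P\|Q)\le(tw\log w)/6$, then*
$$R(n,d)\ge\tfrac14\min\{r(Q),\,r(P)/w\}.$$

*Proof.* Let $X$ be uniform on $m=\lfloor d/2\rfloor$ copies of the plane $\mathbb F_w^2$. In each copy, choose a nonvertical line independently and uniformly. Points on the line have class $j$ and law $P$, and the other points have class $k$ and law $Q$. Lines have VC dimension at most two, so the class has dimension at most $d$.

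Fix one copy and condition on the other lines. Let $M_\theta$ be the sample law for the line $\theta$, and let $M_0$ use $Q$ throughout this copy. Then
$$\mathbb E_{M_0}\frac{M_\theta M_{\theta'}}{M_0^2}=\left(1+\frac{|\theta\cap\theta'|}{mw^2}\chi^2(P\|Q)\right)^n.$$
Put $\lambda=n\chi^2(P\|Q)/(mw)$, so that $\lambda\le\frac12\log w$. Distinct lines share at most one point. Hence the average $M$ of $M_\theta$ over any set of at least $w$ lines satisfies
$$1+\chi^2(M\|M_0)\le e^{\lambda/w}+e^\lambda/w\le5/4$$
for large $w$. In particular, $\mathrm{TV}(M,M_0)\le1/4$.

Apply this to the $w$ lines through a point $x$, and to the $w^2-w$ lines that miss it. The two mixtures overlap in mass at least $1/2$. The expected regret at $x$ is therefore at least $\frac12\min\{r(P)/w,(1-1/w)r(Q)\}$. ∎

### B.3 Proof of Theorem 4.4

Both polytopes contain a law with $r>0$, so Theorem 4.1 gives $R\gtrsim t$. It therefore suffices to prove the other lower bounds for small $t$.

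**Step 1: an upper bound in all cases.** Write $q_0=\min(q_1,q_2)$ and $h=H^2(P_1,P_2)$, so that $D=q_0h$. Lemma 4.2(1) gives
$$\rho=\min\{q_1r(P_1),q_2r(P_2)\}\lesssim\min\{q_0h^{\beta_a},h^{\beta_b}\}.$$
Let $\beta=\beta_b/(1+\beta_b-\beta_a)$. The geometric mean of the last two terms, with weights $\beta$ and $1-\beta$, equals $D^\beta$. Thus $\omega(u)\lesssim u^\beta$ and $R\lesssim\bar t^{\,\beta}$. This gives the upper bounds in the second and third rows.

**Step 2: the lower bound for $a<b$.** Relabel so that $r(P_1)$ has depth $a$. For each $h\le1/2$, there are $P\in\mathcal P_1$ and $Q\in\mathcal P_2$ with
$$\chi^2(P\|Q)\lesssim h,\qquad r(P)\gtrsim h^{\beta_a},\qquad r(Q)\gtrsim h^{\beta_b}.$$
If $b<\infty$, average the tuples from Lemma 4.2(2) for $s=a$ and $s=b$, and use joint convexity of $\chi^2$. If $b=\infty$, take the tuple for $s=a$ and replace $P_2$ by $(1-h)P_2+hQ_0$, where $Q_0\in\mathcal P_2$ has $r(Q_0)>0$. This multiplies $1+\chi^2$ by at most $1/(1-h)$.

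Put $\gamma=\beta_b-\beta_a$ and $h=(c\bar t)^{1/(1+\gamma)}$ with $c\le1$. Choose a prime $w\in[h^{-\gamma},2h^{-\gamma}]$. For small $t$, we have $\log w\gtrsim\log(e/t)$, and so $tw\log w\gtrsim h/c$. Lemma B.1 applies when $c$ is a small enough constant. It gives $R\gtrsim h^{\beta_b}\asymp\bar t^{\,\beta}$.

**Step 3: the cases $a=b=\infty$.** Suppose that $P\in\mathcal P_j$ witnesses masking, and take $Q$ in the relative interior of $\mathcal P_k$. Then $r(Q)>0$ and $\chi^2(P\|Q)<\infty$. Lemma B.1, with a prime $w\in[C/\bar t,2C/\bar t]$ and $C$ large, gives $R\gtrsim\bar t$.

Without masking, $r(P)\lesssim P(\mathcal Z\setminus U_k)$ for $P\in\mathcal P_j$ and $j\neq k$. Indeed, this holds at the finitely many vertices, and both sides are affine. An observation outside $U_k$ certifies that $f_*(X)=j$. Run the one-inclusion predictor on the certified examples. By (F3) and exchangeability, a fresh example is both certified and misclassified with probability at most $d/(n+1)$. Given its instance, certification is independent of the prediction. Hence $R\lesssim t$.

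**Step 4: removing the logarithm when $a=b<\infty$.** The lower bound is part of Theorem 4.3. For the upper bound, put $\beta=\beta_a\in[1/2,1)$ and return to the game and prior of Appendix A.2.

For $s\ge1$, let $v^{(s)}$ be a nearest point to $v$ in a $16^{-s}$-cover of $V$ from (F2). The entropy of $G_s=(v^{(1)},\dots,v^{(s)})$ is $O(ds^2)$, and $v^{(s)}=v$ for large $s$.

Fix $i$ and a value of $Z_{<i}$. Under this conditioning, define
$$e_s=\Pr(v_i^{(s)}\ne v_i),\qquad B=1+\sum_{s\ge1}4^se_s,\qquad I_s=I(G_s;Z_i).$$
Let $\operatorname{Av}$ denote averaging over $i$ and $Z_{<i}$. The covering property gives $\operatorname{Av}B\le2$, and the chain rule gives $\operatorname{Av}I_s\lesssim s^2t$. We claim that
$$\rho_i\lesssim\sum_{s\ge1}(4^{-s}B)^{1-\beta}I_s^\beta.\tag{5}$$
Given (5), Hölder's inequality yields the required bound:
$$\operatorname{Av}\rho_i\lesssim\sum_{s\ge1}4^{-s(1-\beta)}(s^2t)^\beta\lesssim t^\beta.$$

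To prove (5), let $y$ be the less probable value of $v_i$, let $q_0\le1/2$ be its probability, and put $r=\max\{r(P_1),r(P_2)\}$. Since $\rho_i\le q_0r$, we may assume $q_0r>0$. Take $\psi=\psi_{12}$ from Lemma 4.5 with $h=r^{1/\beta}$, and put $\Delta=P_1\psi-P_2\psi$. Then
$$\Delta\ge h,\qquad\bar P\psi^2\lesssim\Delta,\qquad\|\psi\|_\infty\lesssim h^{1-\beta}.$$

Let $s_0\ge1$ be least with $4^{-s_0}B\le q_0$, so that $q_0\le4^{1-s_0}B$. Define
$$\xi_{s_0}=\mathbb 1[v_i^{(s_0)}=y],\qquad \xi_s=\mathbb 1[v_i^{(s)}=y]-\mathbb 1[v_i^{(s-1)}=y]\quad(s>s_0).$$
These variables sum to $\mathbb 1[v_i=y]$, and $\xi_s$ is a function of $G_s$. Since $e_s\le4^{-s}B$,
$$\Pr(\xi_s\ne0)\le\pi_s:=5\cdot4^{s_0-s}q_0\le20\cdot4^{-s}B.$$

For any law $Q$, the inequality $|Q-\bar P|\le2\sqrt{\bar P}\,|\sqrt Q-\sqrt{\bar P}|+(\sqrt Q-\sqrt{\bar P})^2$ and Cauchy–Schwarz give
$$|Q\psi-\bar P\psi|\le2H(Q,\bar P)\sqrt{\bar P\psi^2}+H^2(Q,\bar P)\|\psi\|_\infty.$$
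Apply this with $Q$ the conditional law of $Z_i$ given $G_s$. Its squared Hellinger distance from $\bar P$ is at most 2 and has mean at most $I_s$. Also, $|\operatorname{Cov}(\mathbb 1[v_i=y],\psi(Z_i))|=q_0(1-q_0)\Delta$. Summing the covariances with the $\xi_s$, and using Cauchy–Schwarz again, we obtain
$$q_0\Delta\lesssim\sqrt\Delta\sum_{s\ge s_0}\sqrt{\pi_sI_s}+h^{1-\beta}\sum_{s\ge s_0}\min(\pi_s,I_s).$$

If the second term is the larger, then $\Delta\ge h$ gives
$$q_0r\lesssim\sum_{s\ge s_0}\min(\pi_s,I_s)\le\sum_{s\ge s_0}\pi_s^{1-\beta}I_s^\beta.$$
If the first term is the larger, then $\sqrt{q_0\Delta}\lesssim\sum_{s\ge s_0}2^{s_0-s}\sqrt{I_s}$. We have $r\le\Delta^\beta$ and $2\beta\ge1$, so Jensen's inequality gives
$$q_0r\lesssim q_0^{1-\beta}\sum_{s\ge s_0}2^{s_0-s}I_s^\beta\le\sum_{s\ge s_0}\pi_s^{1-\beta}I_s^\beta.$$
The last step uses $1-\beta\le1/2$. In both cases (5) follows. ∎

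### B.4 Proof of Theorem 4.6

**Upper bound.** Put $G(g)=\mathbb E\,T(f_*,g)$. By Lemma 4.5,
$$G(g)\ge\bar t^{\,1-\beta^\circ}\,\mathbb E\,r_{g(X)}(P_X),\qquad\mathbb E\,\psi_{f_*(X)g(X)}(Z)^2\lesssim\bar t+G(g).$$
Apply (F4) to the sets $\{f_*(X)=j,\ g(X)=k,\ Z=z\}$, using (F1) to count their traces. Multiply by $|\psi_{jk}(z)|$ and sum over the finitely many triples $(j,k,z)$. With $u=\bar t+\log(1/\delta)/n$, we find that, with probability at least $1-\delta$, every $g\in\mathcal F$ satisfies
$$|T(f_*,g)-G(g)|\le C\sqrt{u(\bar t+G(g))}+Cu\le G(g)/2+C'u.$$

On this event, $\min_gT(f_*,g)\ge-C'u$. The definition of $\hat f$ and antisymmetry then give
$$-C'u\le T(\hat f,f_*)=-T(f_*,\hat f)\le-G(\hat f)/2+C'u.$$
Thus $G(\hat f)\le4C'u$. Integrating the tail gives $\mathbb EG(\hat f)\lesssim\bar t$, and the upper bound follows.

**Lower bound.** Choose a pair $\{j,k\}$ that attains $\ell^\circ$. Lemma 4.2(2) gives laws with
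$$H^2(P_j,P_k)\le t/4,\qquad g:=r_k(P_j)+r_j(P_k)\gtrsim t^{\beta^\circ}.$$
Let $X$ be uniform on $d$ pairs of points. Let $\mathcal F$ contain all functions that label each pair by $(j,k)$ or $(k,j)$. This class has dimension $d$. Choose $f_*$ uniformly, and use $P_j$ and $P_k$ as the observation laws.

Reversing one pair changes the sample law by at most $1/4$ in $H^2$, and hence by at most $1/2$ in total variation. A proper learner therefore reverses each pair with probability at least $1/4$. Each reversal costs $g/(2d)$, so its risk is at least $g/8$. ∎

## C Details of the Examples

### C.1 Proof of Corollary 5.1

For each ranking with $j$ first, consider the label distributions that weakly respect this ranking and have entries at least $\tau$. The set $\mathcal P_j$ is the convex hull of the corresponding observation laws. The distribution $p^{[j]}=\tau\mathbf 1+(1-K\tau)e_j$ respects every such ranking and has $j$ as its unique most probable class. Using two of these distributions gives $\omega(t)\gtrsim t$.

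Suppose that the polytopes are pairwise disjoint. Their Hellinger distances are then bounded below by compactness. Hence $\rho\le1-\max_kq_k\lesssim D$, and Theorem 4.1 gives $R\lesssim\bar t$.

Suppose instead that $P\in\mathcal P_j\cap\mathcal P_k$. For $J=\{j,k\}$, the support of $P$ lies in $S_0$. In a representation of $P$ as a member of $\mathcal P_j$, replace each label distribution $p$ by $(p+p^{[j]})/2$ and keep its ranking. The new law has the same support and has $j$ as its unique most probable class. Doing the same for $k$ produces a pair in $\mathcal C_1$ with no common most probable class. The depth is one, and Theorem 4.3 applies. ∎

### C.2 Every Case of Theorem 4.4 Occurs

Fix target depths $\ell_1,\ell_2\in\{1,2,\dots,\infty\}$. Let $M$ be the largest finite one, or $0$ if both are infinite. Take
$$\mathcal A=(\{0,\dots,M\}\times\{1,2\})\cup\{*\}.$$
Let $W_s$ be uniform on the four observations with $A\in\{(s,1),(s,2)\}$. Define $\mathcal P_k$ as the convex hull of the following laws.

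- The law $W_0$, of level $0$.
- For $1\le s\le M$, the equal mixture of $W_s$ and the law with $Y$ uniform and $A=(s-1,k)$. It has level $s$.
- If $\ell_k<\infty$, the equal mixture of $W_{\ell_k}$ and the point mass at $Y=k$, $A=(\ell_k-1,k)$. It has level $\ell_k$.
- If $\ell_k=\infty$, the point mass at $(k,*)$.

Only the laws in the last two items have $r>0$.

We show by induction that $S_s$ consists of the observations with $A=(i,k)$ for some $i\le s$ and $k\in\{1,2\}$. For $1\le i\le M$, consider
$$\Pr(A=(i-1,1))-\Pr(A=(i-1,2)).$$
Under $\mathcal P_1$, this equals half the total weight on laws of level $i$. Under $\mathcal P_2$, it equals minus half that weight. Agreement outside $S_{s-1}$ therefore forces all weights of level greater than $s$ to vanish. It also excludes the point masses at $(k,*)$. Conversely, any two laws of level $s$ agree outside $S_{s-1}$.

This proves the induction step and shows that $r(P_k)$ has depth $\ell_k$. When both depths are infinite, there is no masking.

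For the case with masking, allow every label distribution, and let $A$ be the Bayes class flipped independently with probability $1/3$. The two polytopes are disjoint, so both depths are infinite, and $U_1=U_2=\mathcal Z$.

### C.3 A Non-Polyhedral Model

Let $K=2$. Independently of $Y$, let $A$ reveal the Bayes class with probability $r^{1/\beta}$, where $r=|p(1)-p(2)|$, and let it be blank otherwise. By Jensen's inequality, a law $P$ in either convex hull reveals its class with probability at least $r(P)^{1/\beta}$. Hence $H^2(P_1,P_2)\ge\max_kr(P_k)^{1/\beta}$, which gives $\rho\le D^\beta$.

Conversely, the two unmixed laws with margin $r$ satisfy $H^2\lesssim r^{1/\beta}+r^2\lesssim r^{1/\beta}$. Taking $q$ uniform gives $\omega(t)\asymp t^\beta$.

## D Limitation

The results assume that the supervision model is known and that the hypothesis class contains the Bayes classifier. The upper bounds hold for every class of dimension $d$, while the lower bounds concern the hardest such class. The number of classes is treated as a constant, and the constants in the polyhedral results depend on the model. For three or more classes, a logarithmic gap remains in general. The unrestricted learner is obtained from a minimax theorem, and we do not claim that it is computationally efficient.
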